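# On the convergence of prediction markets with trading limits to multi-outcome median prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carvalho (2017) proved that per-round trading limits drive a binary logarithmic market scoring rule (LMSR) to the median belief in finitely many rounds, and asked what happens with more outcomes. We answer this question under the same assumptions: traders are risk neutral and myopic, beliefs are fixed, and each round runs until no profitable trade remains, possibly in the limit. For any number of outcomes, LMSR prices approach the set of $\ell_1$-medians of the beliefs, and they stop inside it when beliefs are positive. Moreover, after every round the price is at least as close to this set as a single fully informed trader, subject to the same limits, could have brought it. This guarantee holds whenever the market maker prices contracts as substitutes. Among market makers whose prices determine their state up to cash, it holds only then. For LMSR, we also obtain a sharp bound on the number of rounds and, for uniform initial prices, the exact worst-case error after each round.

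*Keywords:* Prediction markets; Market scoring rules; Multivariate median; Equilibrium analysis

## 1. Introduction

A decision maker who needs a forecast can draw on the beliefs of many agents by running a prediction market. For each possible outcome, an automated market maker offers an *Arrow-Debreu contract*, which pays one unit of money if that outcome occurs. The closing prices form a probability vector, and this vector serves as the forecast. For it to be a collective forecast, it should not merely echo the wealthiest agent or the last one to trade.

Carvalho [1] proposed a simple remedy: divide trading into rounds, and limit the position that an agent may take in each round. His main theorem concerns the *logarithmic market scoring rule* (LMSR) with two outcomes and risk-neutral, myopic agents. It states that the price reaches the median belief, or the median interval, after finitely many rounds. The theorem gives no bound on that number and covers one market maker. The case of more than two outcomes was left open, the obstacle being that the outcome-by-outcome median need not be a probability vector.

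We show that the same participation structure works for any number of outcomes. The appropriate target is the *median set*, which consists of the probability vectors with the smallest total $\ell_1$ distance to the agents' beliefs.

Our main result compares the market with a planner who knows every belief, trades alone, and obeys one agent's trading limit. Suppose that buying a contract never raises the price of another, as is true of LMSR, and that each round runs until no profitable trade remains. Then, for every $t$, the market price after $t$ rounds is at least as close to the median set as any price the planner could reach in $t$ rounds. Thus, disagreement never makes the crowd slower than the planner.

Section 3 proves this result, derives explicit bounds on the number of rounds, and gives a converse. Section 4 determines the exact worst-case error of LMSR started at uniform prices, and treats rounds that are cut short. Section 5 shows that, under mild conditions on independently drawn beliefs, LMSR needs only two rounds once the population is large.

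## 2. Related work

The closest work is Theorem 1 of Carvalho [1], which our Theorem 1 contains as a special case. We know of no earlier extension of it to more outcomes.

Other convergence results rely on risk aversion instead of trading limits. Sethi and Vaughan [2] treated binary markets. Frongillo and Reid [3] and Dudík et al. [4] analyzed trading as descent on a potential function, a viewpoint we use within each round. Yu et al. [5] allowed many outcomes and obtained geometric and power means as limiting prices. These results are asymptotic, and their limits depend on risk attitudes. Devanur et al. [6] studied the optimal trade of a single agent under a budget constraint.

The median set is not new. It appears in budget aggregation as the midpoint rule of Lindner et al. [7], and it was studied further by Nehring and Puppe [8] and Freeman et al. [9]. Its description through order statistics, in Proposition 2(a), belongs to that literature. There, a central authority computes the set from reported vectors. In our setting, agents only trade.

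A round of LMSR can also be read as an entropic proximal step for the total $\ell_1$ distance. Finite termination of proximal methods at sharp minima is classical [10, 11], and offers another route to the qualitative part of our result for LMSR. We do not use that theory. The comparison with the planner, its converse, and the exact constants come from an order argument instead. This argument is in the spirit of the link between monotonicity and $\ell_1$ contraction found by Crandall and Tartar [12]. Related minimality properties are known for total variation denoising [13].

## 3. Modeling markets and agents

There are $m\ge2$ outcomes and $n\ge1$ agents. Let $\Delta$ be the set of probability vectors in $\mathbb R^m$. Agent $i$ has a fixed belief $f_i\in\Delta$. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the $j$th unit vector, and $x_+=\max(x,0)$. Inequalities between vectors hold coordinatewise.

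The market proceeds in rounds. During a round, agent $i$ builds up a holding $g_i\in\mathbb R^m$, where negative entries are short sales. The holding starts at zero and must satisfy

$$-y\le g_{ij}\le y\qquad\text{for every outcome } j,$$

where $y>0$ is the trading limit. As in [1], contracts are divisible and agents can afford all permitted trades. When $m=2$, a holding $g_i$ amounts to $g_{i1}-g_{i2}$ units of the first contract plus cash, so we recover the model of [1] with limit $2y$. All proofs are in the appendices.

### 3.1. Market scoring rules

We describe the market maker by a *cost function* [14, 15], that is, a differentiable convex function $C:\mathbb R^m\to\mathbb R$ whose gradient $\pi=\nabla C$ takes values in $\Delta$. In *state* $q$, the price vector is $\pi(q)$. Buying a bundle $v$ costs $C(q+v)-C(q)$ and moves the state to $q+v$. The map $\pi$ is continuous. It also satisfies $\pi(q+c\mathbf 1)=\pi(q)$, because $C(q+c\mathbf 1)=C(q)+c$.

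Let $q^{(0)}$ be the initial state, let $q^{(t)}$ be the state after round $t$, and put $p^{(t)}=\pi(q^{(t)})$.

**Definition 1.** The market maker has the *substitutes property* if $\pi_j(q+he_l)\le\pi_j(q)$ for all $q$, all $h\ge0$, and all $j\ne l$.

LMSR with liquidity $b>0$ has $C(q)=b\ln\sum_j e^{q_j/b}$ and $\pi_j(q)=e^{q_j/b}/\sum_l e^{q_l/b}$, so it has this property. So does the *quadratic rule* $C(q)=\max_{x\in\Delta}\{x\cdot q-\frac b2\|x\|_2^2\}$. Its prices are $\pi_j(q)=(q_j/b-\theta)_+$, where the normalizing constant $\theta$ is nondecreasing in $q$.

### 3.2. Agents' trading behavior

Agents are risk neutral and myopic, and they trade one at a time. On her turn, agent $i$ buys a permitted bundle $v$ that maximizes her expected gain $f_i\cdot v-C(q+v)+C(q)$. Ties are broken arbitrarily.

Given holdings $g=(g_1,\dots,g_n)$ and the resulting price $p$, define the *slack*

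$$E(g)=\sum_{i=1}^n\sum_{j=1}^m\Big(y\,|f_{ij}-p_j|-g_{ij}(f_{ij}-p_j)\Big).\tag{1}$$

Every term is nonnegative. The slack is zero exactly when each agent holds $y$ units of every contract she finds underpriced and $-y$ units of every contract she finds overpriced.

**Proposition 1.** *Fix any cost function and the opening state of a round.*

*(a) The slack is zero if and only if no agent has a profitable permitted trade. Such holdings exist, and they all produce the same price.*

*(b) Under any trading order that gives each agent infinitely many turns, the slack tends to zero and the price tends to the price in (a).*

**Proof.** See Appendix A.

We call a round *complete* if it closes with zero slack. This is the closing rule of [1]. Proposition 1 guarantees it only in the limit, so a complete round may stand for a limit point of infinitely many trades. Section 4.2 covers rounds with a bounded number of trades.

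### 3.3. The median set

For $1\le k\le n$, let $a^k_j$ be the $k$th smallest of $f_{1j},\dots,f_{nj}$. Set $a^k=0$ for $k\le0$ and $a^k=\mathbf 1$ for $k>n$. Let $\kappa$ be the largest $k$ with $\sum_j a^k_j\le1$, so that $1\le\kappa\le n$. The *median set* is

$$M=\{x\in\Delta:\ a^\kappa\le x\le a^{\kappa+1}\}.$$

In words, every outcome is priced at the same rank among the beliefs, and that rank is chosen so that prices sum to one. We measure the error of a price $p\in\Delta$ by its total variation distance to $M$:

$$d(p)=\min_{x\in M}\tfrac12\|p-x\|_1.$$

**Proposition 2.**

*(a) The set $M$ is nonempty and consists of the minimizers of $\sum_i\|f_i-x\|_1$ over $x\in\Delta$. For $m=2$, it is therefore the median belief when $n$ is odd and the median interval when $n$ is even.*

*(b) For every $p\in\Delta$,*

$$d(p)=\max\Big\{\sum_j(a^\kappa_j-p_j)_+,\ \sum_j(p_j-a^{\kappa+1}_j)_+\Big\}.$$

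*(c) A complete round that opens at a price in $M$ closes at the same price.*

**Proof.** See Appendix B.

### 3.4. Convergence results

In $t$ rounds, a planner trading alone can buy any bundle $v$ with $\|v\|_\infty\le ty$. Define

$$D(R)=\min_{\|v\|_\infty\le R}d\big(\pi(q^{(0)}+v)\big),\qquad S=\min\big\{\|v\|_\infty:\ \pi(q^{(0)}+v)\in M\big\},$$

with $S=\infty$ if there is no such bundle. Thus $D(ty)$ is the smallest error the planner can achieve in $t$ rounds, and she needs $\lceil S/y\rceil$ rounds to reach $M$. Our main result is that the market does at least as well.

**Theorem 1.** *Consider any number of outcomes and any population of risk-neutral, myopic agents with fixed beliefs. If the market maker has the substitutes property and all rounds are complete, then*

$$d(p^{(t)})\le D(ty)\qquad\text{for every }t\ge0.\tag{2}$$

*In particular, if $S<\infty$ and $z=\lceil S/y\rceil$, then $p^{(t)}=p^{(z)}\in M$ for all $t\ge z$.*

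**Proof.** See Appendix C.

Under LMSR, the bundles that move the price from $p$ to a positive vector $x$ are those with $v_j=b\ln(x_j/p_j)+c$ for some constant $c$. Their smallest norm is

$$\frac b2\,\ln\max_{j,l}\frac{x_j\,p_l}{x_l\,p_j}.\tag{3}$$

Under the quadratic rule, the bundle $bx-\frac b2\mathbf 1$ leads from state $0$ to any price $x\in\Delta$. Since every $x\in M$ satisfies $x\ge a^1$, we obtain the following bounds.

**Corollary 1.** *Suppose that all rounds are complete.*

*(a) Under LMSR with positive beliefs, the price stops at a point of $M$ after finitely many rounds. If $p^{(0)}$ is uniform and all $f_{ij}\ge\delta>0$, this takes at most $\lceil\frac{b}{2y}\ln\frac1\delta\rceil$ rounds.*

*(b) Under the quadratic rule with $q^{(0)}=0$, the price stops at a point of $M$ after at most $\lceil\frac b{2y}\rceil$ rounds, for all $m$, $n$, and beliefs.*

Theorem 3 below shows that the bound $\lceil S/y\rceil$ is attained under LMSR for every $m$ and every odd $n$. We next show that the assumption on the market maker cannot be weakened.

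**Theorem 2.** *Suppose that $\pi(q)=\pi(r)$ only when $q-r$ is a multiple of $\mathbf 1$, and that all rounds are complete. The following statements are equivalent.*

*(i) The market maker has the substitutes property.*

*(ii) Inequality (2) holds for all populations, trading limits, and initial states.*

*(iii) For all populations, trading limits, and initial states with $S<\infty$, the price lies in $M$ after $\lceil S/y\rceil$ rounds.*

**Proof.** See Appendix D.

### 3.5. Numerical example

Consider three agents with beliefs $(0.7,0.2,0.1)$, $(0.8,0.05,0.15)$, and $(0.1,0.45,0.45)$. The outcome-by-outcome median is $(0.7,0.2,0.15)$, which sums to $1.05$. Hence $\kappa=1$, and $M$ is the triangle with vertices $(0.65,0.2,0.15)$, $(0.7,0.15,0.15)$, and $(0.7,0.2,0.1)$.

Run LMSR from uniform prices with $y=\frac b2\ln2$. Eq. (3) gives $S=\frac b2\ln\frac{13}3$, so Theorem 1 promises convergence within three rounds. Solving the zero-slack conditions gives the following prices.

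| $t$ | $p^{(t)}$ | $d(p^{(t)})$ |
|---|---|---|
| 0 | $(1/3,\ 1/3,\ 1/3)$ | $19/60$ |
| 1 | $(0.50,\ 0.25,\ 0.25)$ | $0.15$ |
| 2 | $(0.64,\ 0.20,\ 0.16)$ | $0.01$ |
| 3 | $(0.65,\ 0.20,\ 0.15)$ | $0$ |

## 4. Approximate convergence

### 4.1. The exact worst-case error

The quantity $S$ depends on beliefs, which the designer does not know. The next guarantee does not depend on them, and it allows beliefs with zero entries.

**Theorem 3.** *Consider LMSR with uniform initial prices and complete rounds. For every population and every $t\ge0$,*

$$d(p^{(t)})\le\frac{m-1}{m-1+e^{2yt/b}}.\tag{4}$$

*For every $m$ and every odd $n$, some population attains equality for all $t$. Also, for every $m$, every odd $n$, and every prescribed value of $S\in(0,\infty)$, some population needs exactly $\lceil S/y\rceil$ rounds to reach $M$.*

**Proof.** See Appendix E.

Consequently, $T$ rounds guarantee an error of at most $L\in(0,1)$ for all populations if and only if

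$$T\ge\frac b{2y}\ln\frac{(m-1)(1-L)}L.$$

For two outcomes, Carvalho [1] obtained a belief-free guarantee through a binary search that resets the price in each round, which forfeits the usual loss bound of LMSR. Theorem 3 needs no resets, so the market maker's loss remains at most $b\ln m$ [14].

### 4.2. Incomplete rounds

In practice, a round must close after finitely many trades. The comparison with the planner then holds up to a controlled error.

**Proposition 3.**

*(a) Suppose that the market maker has the substitutes property and that every round closes with slack at most $\eta$. Then, for all $t\ge0$ and $0<\varepsilon\le y$,*

$$d(p^{(t)})\le D\big(t(y-\varepsilon)\big)+t\eta/\varepsilon.$$

*(b) Under LMSR, let $0<\gamma\le2y^2/b$. Suppose that agents only make trades with expected gain above $\gamma$, and that a round closes when no such trade remains. Then, in any trading order, a round has at most $2ny/\gamma$ trades and closes with slack at most $ny\sqrt{8\gamma/b}$.*

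**Proof.** See Appendix C.

## 5. Large populations

The slow markets in Theorem 3 consist of two camps of almost equal size. When beliefs are spread out, convergence is much faster. The reason is that the first round already finds the correct rank, up to an error that depends only on $S/y$.

**Proposition 4.** *Suppose that the market maker has the substitutes property and that the first round is complete.*

*(a) If $w$ is a positive integer with $wy\ge S$, then $a^{\kappa-w+1}\le p^{(1)}\le a^{\kappa+w}$.*

*(b) If $S>2y$ and no two agents assign the same probability to any outcome, then $p^{(1)}\notin M$.*

**Theorem 4.** *Let beliefs be drawn independently from a distribution on $\Delta$ that is not a point mass. Assume that each coordinate is almost surely positive and that its support is an interval. Consider LMSR with complete rounds and any fixed $b$, $y$, and initial state. With probability one, the market formed by the first $n$ agents satisfies $p^{(2)}\in M$ for all sufficiently large $n$.*

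**Proofs.** See Appendix F.

Theorem 4 covers, for example, every Dirichlet distribution. By Proposition 4(b), two rounds cannot in general be replaced by one.

## 6. Conclusion

With risk-neutral, myopic agents and fixed beliefs, per-round trading limits produce representative LMSR prices for any number of outcomes. The median is replaced by the set of $\ell_1$-medians. When contracts are priced as substitutes and rounds are complete, the crowd approaches this set at least as fast as a fully informed trader acting alone.

We have not treated agents who plan ahead or who revise their beliefs. With more than two outcomes, revisions can change the rank $\kappa$, so the learning results in [1] would need a new argument. The question in [1] about participation structures that produce trimmed means is also not addressed here.

## Appendix A. Proof of Proposition 1

Let $q^-$ be the opening state. On the compact box of permitted holdings, define

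$$\Phi(g)=\sum_i f_i\cdot g_i-C\Big(q^-+\sum_i g_i\Big).$$

This function is concave and continuously differentiable, with $\partial\Phi/\partial g_{ij}=f_{ij}-p_j$. The expected gain from any trade equals the change in $\Phi$. By the first-order conditions on a box, the following are equivalent for any set $I$ of agents:

- no agent in $I$ has a profitable trade;
- the terms of (1) with $i\in I$ vanish;
- $g$ maximizes $\Phi$ among the holdings that agree with $g$ outside $I$.

**(a)** Take $I$ to be everyone. The zero-slack holdings are then the maximizers of $\Phi$, which exist. Let two maximizers have states $q$ and $q'$. Since $\Phi$ is constant between them, $C$ is affine on $[q,q']$, and so $C(q')=C(q)+\pi(q)\cdot(q'-q)$. Thus $q'$, like $q$, minimizes $r\mapsto C(r)-\pi(q)\cdot r$. This gives $\pi(q')=\pi(q)$.

**(b)** We use a compactness argument of a kind familiar from the study of random products of projections. Let $g^s$ be the holdings after $s$ turns. The values $\Phi(g^s)$ increase to a limit $\Phi_\infty$. Let $\Gamma_i(g)$ be the largest gain available to agent $i$ at $g$. This is a continuous function of $g$.

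Choose a limit point $\bar g$ of $(g^s)$ for which $I=\{i:\Gamma_i(\bar g)=0\}$ is as large as possible, and suppose that $I$ omits some agent. Take $g^{s_\nu}\to\bar g$. Let $u_\nu\ge s_\nu$ be the first index such that turn $u_\nu+1$ belongs to an agent outside $I$. Along a subsequence, this is always the same agent $i$, and $g^{u_\nu}$ converges to some $g'$.

The holdings $g'$ agree with $\bar g$ outside $I$, and $\Phi(g')=\Phi_\infty=\Phi(\bar g)$. By the equivalence above, $\Gamma_l(g')=0$ for all $l\in I$. Moreover,

$$\Gamma_i(g')=\lim_\nu\big(\Phi(g^{u_\nu+1})-\Phi(g^{u_\nu})\big)=0.$$

This contradicts the choice of $\bar g$. Hence $I$ contains everyone and $\Phi_\infty=\max\Phi$. Every limit point is therefore a maximizer, and (b) follows from (a) by continuity and compactness. □

## Appendix B. Proof of Proposition 2

**(a)** The set $M$ is nonempty because $\sum_j a_j^\kappa\le1<\sum_j a_j^{\kappa+1}$. For $u\in[0,1]$, put

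$$\psi_j(u)=\sum_i|f_{ij}-u|+(n-2\kappa)u.$$

For $0\le k\le n$, its slope on $(a^k_j,a^{k+1}_j)$ is $2(k-\kappa)$. Its minimizers therefore form the interval $[a^\kappa_j,a^{\kappa+1}_j]$. On $\Delta$, the sum $\sum_j\psi_j(x_j)$ differs from $\sum_i\|f_i-x\|_1$ by a constant. The points of $M$ are exactly the points of $\Delta$ that minimize every term.

**(b)** Call the two sums $V$ and $U$, in order. For $x\in M$,

$$\tfrac12\|p-x\|_1=\sum_j(x_j-p_j)_+=\sum_j(p_j-x_j)_+\ge\max\{V,U\}.$$

For the reverse inequality, let $c_j$ be the point of $[a^\kappa_j,a^{\kappa+1}_j]$ nearest to $p_j$. Then $\sum_jc_j=1+V-U$.

If $V\ge U$, lower coordinates of $c$ toward $a^\kappa$ until they sum to one, obtaining $x\in M$. Any lowered coordinate had $c_j>a^\kappa_j$, and hence $c_j\le p_j$. Therefore $\sum_j(x_j-p_j)_+=V$. If $V<U$, raise coordinates toward $a^{\kappa+1}$ instead. Any raised coordinate had $c_j\ge p_j$, so $\sum_j(p_j-x_j)_+=U$.

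**(c)** For each outcome $j$, give $-y$ contracts to the $\kappa$ agents with the lowest $f_{ij}$, and give $y$ contracts to the others. The state changes by $(n-2\kappa)y\mathbf 1$, so the price is unchanged. Since this price lies in $M$, the slack is zero. Proposition 1(a) completes the proof. □

## Appendix C. Proofs of Theorem 1 and Proposition 3

We first extend the substitutes property to sets of outcomes.

**Lemma 1.** *Assume the substitutes property. If $r_j\ge s_j$ for $j\in J$ and $r_j\le s_j$ for $j\notin J$, then $\sum_{j\in J}\pi_j(r)\ge\sum_{j\in J}\pi_j(s)$.*

*Proof.* Move from $s$ to $r$ one coordinate at a time. Lowering a coordinate outside $J$ cannot lower any price in $J$. Raising a coordinate in $J$ cannot raise any price outside $J$, and prices sum to one. □

For $R\ge0$, define

$$V_k(p)=\sum_j(a^k_j-p_j)_+,\qquad W_k(q,R)=\min_{\|v\|_\infty\le R}V_k\big(\pi(q+v)\big).$$

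The next lemma is the central step. It says that one round of the market is worth essentially $y$ units of the planner's allowance.

**Lemma 2.** *Assume the substitutes property. Suppose that a round opens in state $q^-$ and closes in state $q$ with slack $E$. For $1\le k\le n$, $R\ge0$, and $0<\varepsilon\le y$,*

$$W_k(q,R)\le W_k(q^-,R+y-\varepsilon)+E/\varepsilon.$$

*Proof.* Write $a=a^k$ and $p=\pi(q)$, and set

$$\sigma_j=\sum_i g_{ij}-(n-2k)y.$$

Adding a multiple of $\mathbf 1$ to $q$ changes neither $p$ nor $W_k(q,R)$. We may therefore assume that $q=q^-+\sigma$. Let $E_j$ be the part of (1) that belongs to outcome $j$.

*Step 1: net demand.* Fix $j$. Let $H$ consist of the $n-k+1$ agents with the highest $f_{ij}$. Each remaining agent holds at least $-y$, which gives $\sum_{i\in H}(y-g_{ij})\ge2y-\sigma_j$. If $p_j<a_j$, each $i\in H$ contributes at least $(a_j-p_j)(y-g_{ij})$ to $E_j$. Hence

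$$E_j\ge(a_j-p_j)_+\,(2y-\sigma_j).\tag{5}$$

Likewise, let $H'$ consist of the $k$ agents with the lowest $f_{ij}$. Each remaining agent holds at most $y$, which gives $\sum_{i\in H'}(y+g_{ij})\ge\sigma_j$. If $p_j>a_j$, each $i\in H'$ contributes at least $(p_j-a_j)(y+g_{ij})$. Hence

$$E_j\ge(p_j-a_j)_+\,\sigma_j.\tag{6}$$

*Step 2: truncating the planner's trade.* Let $v$ attain $W_k(q^-,R+y-\varepsilon)$, and put $s=q^-+v+(R+y)\mathbf 1$. Then

$$V_k(\pi(s))=W_k(q^-,R+y-\varepsilon),\qquad\varepsilon\le s_j-q^-_j\le2R+2y-\varepsilon.$$

Let $r_j$ be the point of $[q_j,q_j+2R]$ nearest to $s_j$. Since $\|r-R\mathbf 1-q\|_\infty\le R$, we have $W_k(q,R)\le V_k(\pi(r))$. The vectors $r$ and $s$ differ only on the sets

$$A=\{j:s_j>q_j+2R\},\qquad B=\{j:s_j<q_j\}.$$

If $j\in A$, then $\sigma_j<2y-\varepsilon$. The vector $r-2R\mathbf 1$ equals $q$ in coordinate $j$ and is at most $q$ elsewhere, so $\pi_j(r)\ge p_j$. By (5),

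$$(a_j-\pi_j(r))_+\le(a_j-p_j)_+\le E_j/\varepsilon.$$

If $j\in B$, then $\sigma_j>\varepsilon$. The vector $r$ equals $q$ in coordinate $j$ and is at least $q$ elsewhere, so $\pi_j(r)\le p_j$. By (6),

$$(\pi_j(r)-a_j)_+\le(p_j-a_j)_+\le E_j/\varepsilon.$$

*Step 3: comparison.* Let $J=B\cup\{j\notin A\cup B:\pi_j(r)<a_j\}$. Then $r\ge s$ on $J$ and $r\le s$ off $J$. Lemma 1 and Step 2 give

$$\begin{aligned}
V_k(\pi(r))&=\sum_{j\in J}(a_j-\pi_j(r))+\sum_{j\in B}(\pi_j(r)-a_j)_++\sum_{j\in A}(a_j-\pi_j(r))_+\\
&\le\sum_{j\in J}(a_j-\pi_j(s))+E/\varepsilon\\
&\le V_k(\pi(s))+E/\varepsilon.\qquad\square
\end{aligned}$$

**Proof of Proposition 3(a).** Apply Lemma 2 to rounds $t,t-1,\dots,1$ in turn. For $1\le k\le n$, this yields

$$V_k(p^{(t)})=W_k(q^{(t)},0)\le W_k\big(q^{(0)},t(y-\varepsilon)\big)+t\eta/\varepsilon.$$

Let $x=\pi(q^{(0)}+v)$ attain $D(t(y-\varepsilon))$. Then $V_k(p^{(t)})\le V_k(x)+t\eta/\varepsilon$ for $1\le k\le n$. This also holds for $k=n+1$, because $V_{n+1}$ is constant on $\Delta$. By Proposition 2(b),

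$$d(p)=\max\Big\{V_\kappa(p),\ V_{\kappa+1}(p)+1-\sum_ja_j^{\kappa+1}\Big\}.$$

It follows that $d(p^{(t)})\le d(x)+t\eta/\varepsilon$. □

**Proof of Theorem 1.** Let $v$ attain $D(ty)$. Proposition 3(a) with $\eta=0$ gives

$$d(p^{(t)})\le d\big(\pi(q^{(0)}+(1-\varepsilon/y)v)\big).$$

Letting $\varepsilon\to0$ proves (2). If $zy\ge S$, then $D(zy)=0$, so $p^{(z)}\in M$. By Proposition 2(c), all later closing prices equal $p^{(z)}$. □

**Proof of Proposition 3(b).** Since $f_i\in\Delta$ and $\nabla C\in\Delta$, the function $\Phi$ of Appendix A satisfies $\Phi(g)-\Phi(0)\le2ny$. Each trade raises $\Phi$ by more than $\gamma$, which bounds the number of trades.

At the close of the round, let $E^i$ be agent $i$'s part of (1), and put $v_j=y\,\mathrm{sgn}(f_{ij}-p_j)-g_{ij}$. Then $\|v\|_\infty\le2y$ and $(f_i-p)\cdot v=E^i$. In any state, the second derivative of $C$ along $v$ is $1/b$ times the variance of $v$ under the price vector, so it is at most $4y^2/b$. For $0<\theta\le1$, the trade $\theta v$ is permitted. Therefore

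$$\gamma\ge\theta E^i-2\theta^2y^2/b.$$

Taking $\theta=\sqrt{\gamma b/(2y^2)}$ gives $E^i\le y\sqrt{8\gamma/b}$. Summing over agents finishes the proof. □

## Appendix D. Proof of Theorem 2

Theorem 1 shows that (i) implies (ii), and (ii) clearly implies (iii). We assume that (i) fails and construct a single-agent market that violates (iii).

Write $\operatorname{osc}(u)=\max_ku_k-\min_ku_k$. By the hypothesis on $\pi$, the smallest norm of a bundle that leads from state $q$ to the price $\pi(q+u)$ is $\operatorname{osc}(u)/2$.

Choose $q$, $h>0$, and $j\ne l$ such that $r=q+he_l$ satisfies $\pi_j(r)>\pi_j(q)$. By continuity, there is $\tau>0$ such that $f=\pi(q+\tau e_j)$ satisfies $f_j<\pi_j(r)$. Let the only agent have belief $f$, so that $M=\{f\}$. Set

$$y=\tfrac12\min\{\tau,h\},\qquad g_k=y\,\mathrm{sgn}(f_k-\pi_k(r)),\qquad q^{(0)}=r-g.$$

The holding $g$ has zero slack. Hence the first round closes at price $\pi(r)$, and thus in state $r$ up to a multiple of $\mathbf 1$.

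Let $u=\tau e_j-he_l$, so that $f=\pi(r+u)$. Reaching $M$ from $r$ requires a bundle of norm at least $(\tau+h)/2$. A single agent trades a bundle of norm at most $y$ per round. The market therefore needs at least $1+\lceil(\tau+h)/(2y)\rceil$ rounds to reach $M$, unless it starts there.

On the other hand, $S=\operatorname{osc}(u+g)/2$. Since $g_j=-y$, coordinate $j$ of $u+g$ equals $\tau-y\ge y$. Coordinate $l$ lies in $[-h-y,-y]$, and all other coordinates lie in $[-y,y]$. Hence $0<S\le(\tau+h)/2$. The market does not start in $M$, and its price is not in $M$ after $\lceil S/y\rceil$ rounds. □

## Appendix E. Proof of Theorem 3

Put $\lambda=e^{2yt/b}$ and $\theta=m/(m-1+\lambda)\in(0,1]$. Take any $x^*\in M$, and let $x=(1-\theta)x^*+\theta\mathbf 1/m$. The ratio of any two coordinates of $x$ is at most

$$\frac{1-\theta+\theta/m}{\theta/m}=\lambda.$$

By (3), the planner can reach $x$ with a bundle of norm at most $ty$. Theorem 1 now gives

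$$d(p^{(t)})\le\tfrac12\|x-x^*\|_1\le\theta\,\frac{m-1}m,$$

which is (4).

For sharpness, let $n$ be odd and let $1/m<\alpha\le1$. Give $(n+1)/2$ agents the belief

$$x^\alpha=\Big(\alpha,\frac{1-\alpha}{m-1},\dots,\frac{1-\alpha}{m-1}\Big),$$

and give the others the belief $(0,\frac1{m-1},\dots,\frac1{m-1})$. Then $a^{(n+1)/2}=x^\alpha$ sums to one, so $M=\{x^\alpha\}$. By (3), $S=\frac b2\ln\frac{(m-1)\alpha}{1-\alpha}$, which takes every value in $(0,\infty]$ as $\alpha$ varies.

Suppose that in each round the majority agents hold $(y,-y,\dots,-y)$ and the others hold its negative. After $t$ rounds, the price is

$$\frac{(\lambda,1,\dots,1)}{m-1+\lambda}.$$

As long as $ty<S$, each coordinate of this price lies strictly between the two camps' beliefs, so these holdings have zero slack. By Proposition 1(a) and induction, this is the actual closing price.

For $\alpha=1$, we obtain equality in (4) for every $t$. For $\alpha<1$, the price is outside $M$ whenever $ty<S$. Together with Theorem 1, this shows that exactly $\lceil S/y\rceil$ rounds are needed. □

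## Appendix F. Proofs of Proposition 4 and Theorem 4

**Proof of Proposition 4.** Let $g$ be the holdings at the close of the first round. Put $\sigma=\sum_ig_i-(n-2\kappa)y\mathbf 1$ and $q=q^{(0)}+\sigma$, and write $p=\pi(q)=p^{(1)}$. Zero slack gives the following implications for every integer $k\ge0$:

$$p_j<a_j^{\kappa-k+1}\ \Rightarrow\ \sigma_j\ge2ky,\qquad p_j>a_j^{\kappa+k}\ \Rightarrow\ \sigma_j\le-2ky.\tag{7}$$

Indeed, at least $n-\kappa+k$ agents hold $y$ in the first case, and at least $\kappa+k$ agents hold $-y$ in the second.

**(a)** Choose $v$ with $\|v\|_\infty\le wy$ and $x=\pi(q^{(0)}+v)\in M$. Let $s=q^{(0)}+v+wy\mathbf 1$, so that $0\le s_j-q_j^{(0)}\le2wy$. Define

$$J=\{j:q_j>s_j\}\cup\{j:p_j<a_j^{\kappa-w+1}\}.$$

On the first set, $\sigma_j>0$, so (7) with $k=0$ gives $p_j\le a_j^\kappa\le x_j$. On the second set, $p_j<x_j$, and (7) with $k=w$ gives $q_j\ge s_j$. Thus $q\ge s$ on $J$ and $q\le s$ off $J$. Lemma 1 gives $\sum_{j\in J}p_j\ge\sum_{j\in J}x_j$, so the second set is empty. This proves the lower bound.

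For the upper bound, take $s'=q^{(0)}+v-wy\mathbf 1$ and

$$J'=\{j:q_j<s'_j\}\cup\{j:p_j>a_j^{\kappa+w}\}.$$

By (7), $p_j\ge a_j^{\kappa+1}\ge x_j$ on the first set. On the second set, $p_j>x_j$ and $q_j\le s'_j$. Lemma 1 gives $\sum_{j\in J'}p_j\le\sum_{j\in J'}x_j$, so the second set is again empty.

**(b)** Suppose that $p\in M$. Since there are no ties, at least $\kappa-1$ agents hold $-y$ of each contract, and at least $n-\kappa-1$ hold $y$. Hence $\|\sigma\|_\infty\le2y$. As $\pi(q^{(0)}+\sigma)\in M$, this gives $S\le2y$, a contradiction. □

**Proof of Theorem 4.** Let $\varphi_j$ be the quantile function of the $j$th coordinate of a belief. By assumption, it extends continuously to $[0,1]$ and is positive on $(0,1]$. For each $j$, the sequence $(f_{ij})_i$ is distributed as $\varphi_j$ applied to independent uniform variables. The Glivenko–Cantelli theorem and uniform continuity therefore give, with probability one,

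$$\max_j\max_{1\le k\le n}|a^k_j-\varphi_j(k/n)|\to0.\tag{8}$$

Fix a realization for which (8) holds.

The function $\sum_j\varphi_j$ is continuous, nondecreasing, and nonconstant, and its integral over $[0,1]$ is one. Hence there is $\beta\in(0,1/4)$ with

$$\sum_j\varphi_j(2\beta)<1<\sum_j\varphi_j(1-2\beta).$$

Put $\delta=\frac12\min_j\varphi_j(\beta)>0$. By (8), for all large $n$ we have $2\beta n-1\le\kappa\le(1-2\beta)n$, and $a^k\ge\delta\mathbf 1$ whenever $k\ge\beta n$. In particular, $M\subseteq[\delta,1]^m$. By (3), there is a positive integer $w$, independent of $n$, such that $S\le wy$ for all large $n$.

By Proposition 4(a), both $p^{(1)}$ and the set $M$ lie in the box between $a^{\kappa-w+1}$ and $a^{\kappa+w}$. For large $n$, both indices lie in $[\beta n,n]$. The lower corner of the box is then at least $\delta\mathbf 1$, and its side lengths tend to zero by (8).

By (3), the norm of the bundle needed to move from $p^{(1)}$ to $M$ tends to zero, so it is eventually at most $y$. Theorem 1, applied with initial state $q^{(1)}$, gives $p^{(2)}\in M$. □
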